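# Which Novel Concepts Can Be Learned from a Few Examples?

Claude

*Autonomous unpublished manuscript*

## Abstract

People pick up a new word from a handful of uses, and semantic parsers that synthesize a program for the word sometimes do the same. The standard generalization bounds for synthesis grow with the size of the program, so they do not explain this. We determine when size matters, for concepts that are simply typed programs and denotations that are trees. When novel words are not nested, a bounded number of examples suffices if and only if no novel word takes a function as an argument. When such first-order words may be nested, the number of examples needed is at most logarithmic in the size of a denotation, and this is tight. For every other type, programs with $s$ nodes require $\Theta(s\log s)$ examples, so no learner improves on the counting bound. This last result also holds for action sequences, where the hard utterances simply apply the novel word to iterates of *twice*.

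## 1 Introduction

A listener who knows *run* and *twice* needs very little evidence to learn *4 times*. One explanation is that the new meaning is a program over known meanings. Dan et al. (2021) turn this into an algorithm, Substitution-Driven Concept Learning (SDCL). It parses an utterance into a *sketch* with a hole for the novel word, and then searches for the smallest program that gives the observed denotation when placed in the hole. One example is enough in their experiments.

Their analysis starts after the right program has been found. It leaves open why a few examples should be enough to find it, and for which concepts they are. The usual answer is Occam's razor, which charges about one example for each bit of the program. But a denotation contains many bits, so one might hope that a few examples suffice however large the program is.

We show that the answer depends on the type of the concept. Call a concept *first-order* if none of its arguments is a function. Thus *jog*, *4 times* and *after* are first-order. A word that takes a modifier such as *twice* as its argument is *higher-order*. At constant error, and for fixed types, our results are as follows.

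- **First-order concepts without nesting need $O(1)$ examples.** For a concept with $k$ arguments, any consistent synthesizer makes at most $k+1$ mistakes on any sequence of utterances.
- **Nested first-order concepts need $O(\log n)$ examples,** where $n$ bounds the number of distinct subtrees of a denotation. Four novel words already require $\Omega(\log n)$.
- **Every higher-order type needs $\Theta(s\log s)$ examples** for programs with $s$ nodes, and $\Omega(n^{1/3})$ examples in terms of $n$.

The lower bounds hold for all learners, including neural ones, even when the correct sketches and types are given. The first item follows from classical facts about unification. The other two are the main contributions.

**Example.** Suppose a novel word takes a modifier $g$, and write $a,b$ for WALK and RUN. Two possible meanings are

$$g(aabb)\qquad\text{and}\qquad \mathit{twice}\big(g(a)\,g(b)\big).$$

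For $g=\textit{twice}$, both give $aabbaabb$. For $g=\textit{4 times}$, they give $(aabb)^4$ and $(a^4b^4)^2$. The two meanings would also agree, for every $g$, if $a$ and $b$ were equal. So this construction hides the difference between two expressions in one chosen context, and never creates a difference where there was none. Iterating it gives two concepts that agree in all but one of any number of contexts.

## 2 Related Work

**Concept learning for semantic parsing.** Lake and Baroni (2018) introduce the SCAN benchmark for using a new word in unseen contexts. Dan et al. (2021) extend it with composite actions and repetition words. Their theorem bounds the effect of adding a known production to a learned grammar. We study the preceding step, in which the meaning is inferred from denotations.

**Generalization in program synthesis.** The closest guarantees are those of Wang et al. (2021), who count the programs consistent with the examples seen so far, and Ji et al. (2021), who bound the size of the synthesized program. Both rest on Occam's razor (Blumer et al., 1987). After one denotation of size $n$, there can remain $2^{\Omega(n)}$ consistent first-order programs, so counting them gives a bound linear in $n$ where ours is logarithmic or constant. For higher-order types, we show that the bound in terms of program size is optimal. In a different setting, ten Cate (2026) classifies the Boolean bases whose formulas can be learned efficiently with a sample size independent of the formula.

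**Equations over trees and words.** Generalizing first-order terms from examples goes back to Plotkin (1970). Our Lemma 1 is the dimension argument for unification (Lassez et al., 1988). For words, it is a long-standing question whether independent systems of equations in a fixed number of unknowns have bounded size (Culik and Karhumäki, 1983; Nowotka and Saarela, 2022; Hamai, 2026). The proof of Lemma 3 shows that the analogue for trees fails with a single unary unknown.

That proof is modeled on Lagrange interpolation and on the use of nested commutators for equations in groups (Albert and Lawrence, 1985). For functions on Church numerals, unbounded sample complexity already follows from the definability of polynomials (Schwichtenberg, 1976). That argument does not reach the lowest higher-order type, where the boundary lies.

**Learning theory.** We use the shattering of Natarajan (1989), the lower bound method of Ehrenfeucht et al. (1989), leave-one-out analysis (Haussler et al., 1994), and sample compression (Littlestone and Warmuth, 1986). Algorithm 1 is a weighted majority vote (Littlestone and Warmuth, 1994) whose voters split to guess missing information, as in Auer and Long (1999).

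## 3 Concept Learning from Sketches

### 3.1 Problem Formulation

**Programs.** Types are built from a base type $o$ using $\to$, so each has the form $\tau_1\to\cdots\to\tau_k\to o$ with $k\ge0$. It is *first-order of arity $k$* if every $\tau_i$ is $o$, and *higher-order* otherwise. The known concepts form a finite set $\Delta$ of constants of first-order types, including $a,b:o$ and $c:o\to o\to o$.

A *program* is a closed simply typed $\lambda$-term over $\Delta$. Its *size* is the number of nodes in its syntax tree, ignoring types. The normal form of a program of type $o$ is a tree over $\Delta$, which is its *denotation*. Let $T$ be the set of these trees. The *DAG size* of a tree is its number of distinct subtrees.

A *pattern* is a tree over $\Delta$ whose leaves may also be variables $x_1,\dots,x_k$. Every first-order program is equivalent to $\lambda x_1\cdots x_k.\,p$ for a pattern $p$, and we identify the two. We write $[d]=\{1,\dots,d\}$.

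**Sketches.** A *lexicon* is a list of novel words $f_1,\dots,f_r$ with known types. A *hypothesis* $h=(h_1,\dots,h_r)$ assigns them programs of those types, and its size is their total size. A *sketch* is a term $t$ of type $o$ whose free variables are novel words. We write $t[h]$ for its denotation after substituting $h$.

A *call* is a novel word applied to all its arguments. A sketch is *flat* if it has the form $p(z_1,\dots,z_q)$, where $p$ is a pattern using all its variables and each $z_j$ is a call whose arguments are programs. This covers a single hole in an otherwise known expression. In a general sketch, the output of one call may be passed to another.

**Learning.** A learner receives $m$ examples $(t,t[h^*])$, where the target $h^*$ is unknown and the sketches are drawn independently from an unknown distribution. Its *error* is the probability of predicting a wrong denotation for a fresh sketch. It may be randomized and need not output a program.

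The *sample complexity* $m(\epsilon)$ is the least $m$ for which some learner has expected error at most $\epsilon$ for all allowed targets and distributions. A lexicon is *few-shot learnable* if $m(\epsilon)$ is finite for every $\epsilon>0$, with no bound on the size of the target or the denotations.

We also count *mistakes* when sketches arrive in an arbitrary order and each denotation is revealed after the prediction. A learner is *consistent* if it always uses a hypothesis that fits all the examples seen. The hole synthesis step of SDCL is consistent, and it chooses a smallest such hypothesis.

### 3.2 Overall Algorithm

Suppose that the words are first-order, with arities $k_1,\dots,k_r$, and let

$$K=\sum_{i=1}^r(k_i+1).$$

The normal form of a sketch is then a tree over $\Delta\cup\{f_1,\dots,f_r\}$. When calls are nested, the denotation does not reveal the values of the inner calls. Our algorithm guesses these values, and it needs only $K$ correct guesses in total.

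**Covering.** A tuple $\sigma\in T^k$ is *covered* by $\Sigma\subseteq T^k$ if any two patterns that agree on $\Sigma$ also agree on $\sigma$.

**Tables.** A *table* gives, for each word $f_i$, a set $I_i\subseteq[k_i]$ of relevant arguments and a list of entries $(\sigma,\eta)\in T^{I_i}\times T$. We require that some pattern $p$ in the relevant variables *fits* the list, meaning that $p(\sigma)=\eta$ for every entry. The table is *true of $h$* if each $I_i$ indexes exactly the variables occurring in $h_i$, and $h_i$ fits its list.

A table evaluates a sketch as follows. Take the normal form, delete the irrelevant arguments of each call, and evaluate what remains in post-order. At a call $f_i(\sigma)$, check whether $\sigma$ is covered by the tuples listed for $f_i$. If it is, all fitting patterns give the same value, and we use that value. Otherwise the table is *stuck* at this call.

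**Algorithm 1** (Table voting).

1. For each choice of $I_1,\dots,I_r$, create a table of weight 1 with no entries.
2. Given a sketch, predict the value with the greatest total weight among the tables that are not stuck. If all are stuck, predict $a$.
3. If the prediction differs from the true denotation $y$, let $n_y$ be the DAG size of $y$ and update as follows.
   - Delete each table that gave a wrong value.
   - Replace each table of weight $w$ that was stuck, say at $f_i(\sigma)$, by its extensions with the entry $(\sigma,\eta)$, one for each distinct subtree $\eta$ of $y$. Give each extension weight $w/(2n_y)$, and omit those that no pattern fits.
4. Return to step 2.

## 4 Generalization Bounds

### 4.1 First-Order Concepts

The upper bounds rest on the fact that uncovered calls run out quickly.

**Lemma 1.** *If no tuple in the sequence $\sigma^1,\dots,\sigma^m\in T^k$ is covered by its predecessors, then $m\le k+1$.*

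The proof is in Appendix A.2. Next, whenever a true table is stuck, the value it lacks appears in the denotation.

**Lemma 2.** *A table that is true of $h$ either evaluates a sketch $t$ to $t[h]$, or is stuck at a call $f_i(\sigma)$ such that $h_i(\sigma)$ is a subtree of $t[h]$. In the second case, adding the entry $(\sigma,h_i(\sigma))$ keeps the table true of $h$. Starting with no entries, at most $K$ such additions occur on any sequence of sketches.*

The proof is in Appendix A.3.

### 4.2 Hard Concepts

Sketches $t_1,\dots,t_d$ are *shattered* if there are denotations $y_i^0\ne y_i^1$ such that, for every $S\subseteq[d]$, some hypothesis gives $t_i$ the denotation $y_i^1$ for $i\in S$ and $y_i^0$ for $i\notin S$. Among these hypotheses, the denotations of some of the sketches say nothing about the others.

**Higher-order types.** Let $D=\lambda x.\,c(x,x)$, the program for *twice*, and let $D^\ell$ be its $\ell$-fold composition.

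**Lemma 3.** *Suppose the lexicon contains a higher-order word $f$. For every $d\ge4$, some $d$ flat sketches are shattered by hypotheses of size $O(d/\log d)$, with denotations of DAG size $O(d^3)$. If $f$ has type $(o\to o)\to o$, the sketches can be taken to be $f\,D^1,\dots,f\,D^d$.*

The proof is in Appendix A.4.

**Nesting.** A related construction applies to first-order words, because one novel word can hide a difference between the outputs of others.

**Lemma 4.** *Suppose the lexicon contains two first-order words of arity 0 and two of arity 2. For every $d\ge1$, some $d$ sketches are shattered with denotations of DAG size $O(16^d)$.*

The proof is in Appendix A.5.

### 4.3 Main Result

Implicit constants below depend only on $\Delta$ and the lexicon, and asymptotic statements are for large $n$ or $s$.

**Theorem 1.** *Let $0<\epsilon\le1/4$.*

*(a) If all words are first-order and sketches are flat, then*

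$$\frac{K-1}{8\epsilon}\le m(\epsilon)\le\left\lceil\frac K\epsilon\right\rceil .$$

*Every consistent learner makes at most $K$ mistakes, and has expected error at most $K/(m+1)$.*

*(b) If all words are first-order, sketches are arbitrary, and denotations have DAG size at most $n$, then Algorithm 1 makes at most $K\log_{4/3}(4n)$ mistakes, and*

$$m(\epsilon)\le\left\lceil\frac{K\log_{4/3}(4n)}{\epsilon}\right\rceil .$$

*For $m>K$, every consistent learner has expected error at most $\big(K\ln(2mn+2)+1\big)/(m-K)$. For lexicons as in Lemma 4, $m(\epsilon)=\Omega(\epsilon^{-1}\log n)$.*

*(c) If some word is higher-order and targets have size at most $s$, then for both flat and arbitrary sketches,*

$$m(\epsilon)=\Theta\!\left(\frac{s\log s}{\epsilon}\right).$$

*Choosing a smallest consistent hypothesis attains this rate. If instead denotations have DAG size at most $n$, then $m(\epsilon)=\Omega(\epsilon^{-1}n^{1/3})$.*

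*In particular, a lexicon is few-shot learnable from flat sketches if and only if all its words are first-order.*

The proof is in Appendix A.6. Thus the hole synthesis rule of SDCL has the optimal rate in (a) and (c), and is within a logarithmic factor in (b). In (a) and (b), its preference for small programs plays no role. The mistake bounds also need no assumption on how the distribution of utterances shifts.

## 5 Action Sequences

In SCAN, the learner sees a sequence of actions rather than a tree. To model this, let $\Delta$ consist of $c$ and a set of actions of type $o$, and let the denotation of a tree be the word formed by its leaves. Then $c$ is concatenation, and words such as *twice* and *after* are definable.

**Theorem 2.** *Suppose denotations are action sequences.*

*(a) The rate $\Theta(\epsilon^{-1}s\log s)$ of Theorem 1(c) still holds for every lexicon with a higher-order word.*

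*(b) Suppose all $r$ words have type $o$ or $o\to o$. On flat sketches with one call, every consistent learner makes at most $6r$ mistakes. On arbitrary sketches with denotations of length at most $N$, some learner makes $O(r\log(N+1))$ mistakes.*

*(c) A single word is few-shot learnable from arbitrary sketches if and only if its type is $o$.*

The proof is in Appendix A.7. Part (b) covers both kinds of concept in the HigherSCAN benchmark of Dan et al. (2021), namely composite actions and repetition words.

## 6 Conclusion

Representing a concept as a program does not by itself make the concept learnable from a few examples. With tree denotations, first-order concepts can be learned regardless of their size, and nesting costs at most a logarithmic factor. At every higher-order type, the worst case requires a number of examples proportional to the description length.

All our results assume correct sketches, and they do not cover denotations such as database answers. We also leave three questions unresolved.

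- We do not know whether the logarithm in Theorem 1(b) is needed for a single word.
- The denotations in Lemma 3 are small as DAGs but exponentially large when written out. In terms of their written size $N$, our lower bound is only $\Omega(\sqrt{\log N})$, and we do not know the true rate.
- For action sequences and arity at least two, the analogue of Lemma 1 is a question about chains of word equations, tied to the open problem in Section 2.

## A Proofs

### A.1 Preliminaries

**Fact A.** *If $d\ge2$ sketches are shattered by allowed targets and $\epsilon\le1/4$, then $m(\epsilon)\ge(d-1)/(8\epsilon)$.*

Give probability $4\epsilon/(d-1)$ to each of the first $d-1$ sketches and the rest to the last. Choose $S$ uniformly, and take its hypothesis as the target. If $m<(d-1)/(8\epsilon)$, each of the first $d-1$ sketches is absent from the sample with probability greater than $1/2$. Given the sample, the denotation of an absent sketch is uniform over two values. So the expected error, averaged over $S$, exceeds $4\epsilon\cdot\frac12\cdot\frac12=\epsilon$. □

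For the next fact, write

$$\mathrm{list}(w_1,\dots,w_d)=c(w_1,c(w_2,\dots c(w_d,a)\dots)).$$

Given pairs of terms $(U_i,V_i)$ indexed by a finite ordered set $J$, and $S\subseteq J$, let $W_S$ be the list whose $i$th item is $V_i$ for $i\in S$ and $U_i$ otherwise.

**Fact B.** *Fix $j\in J$ and values for the free variables under which $U_i$ and $V_i$ have the same denotation exactly when $i\ne j$. Then $W_S$ has the denotation of $W_\varnothing$ if $j\notin S$, and that of $W_J$ if $j\in S$. These two denotations differ.*

Only the $j$th item depends on $S$, and changing one item changes the list. By cancellation, this also holds for action sequences. □

**Fact C.** *If $X\ge0$, $Z\ge1$, $m>0$, and $\mathbb P[X>\gamma]\le Ze^{-\gamma m}$ for all $\gamma>0$, then $\mathbb E[X]\le(\ln Z+1)/m$.*

This follows by integrating $\min(1,Ze^{-\gamma m})$ over $\gamma>0$. □

### A.2 Proof of Lemma 1

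For each $i$, choose patterns $p_i,q_i$ that agree on $\sigma^1,\dots,\sigma^{i-1}$ and differ on $\sigma^i$. Let $E_i$ be the system $\{p_l=q_l: l>i\}$. Then $\sigma^i$ solves $E_i$ but not $p_i=q_i$.

We use the standard fact that two distinct unifiable terms have a most general unifier that introduces no new variable and eliminates at least one of their variables.

We construct most general unifiers $\theta_i$ of $E_i$ for $i=m,\dots,1$. Let $d_i$ be the number of distinct variables in $x_1\theta_i,\dots,x_k\theta_i$. Take $\theta_m$ to be the identity, so $d_m=k$.

Let $i\ge2$. The terms $p_i\theta_i$ and $q_i\theta_i$ are distinct, since $\sigma^i$ is an instance of $\theta_i$. They are unifiable, since $\sigma^{i-1}$ solves $E_{i-1}$. Composing $\theta_i$ with their most general unifier gives $\theta_{i-1}$, with $d_{i-1}<d_i$. Hence $0\le d_1\le k-(m-1)$. □

### A.3 Proof of Lemma 2

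The deleted arguments are exactly those that $h$ ignores. So deleting them does not change $t[h]$. After the deletion, every symbol uses all its remaining arguments, so the value under $h$ of every remaining subterm is a subtree of $t[h]$.

By induction in post-order, each value computed by the table equals the value under $h$. At a covered call, this holds because $h_i$ is one of the fitting patterns. So the table either returns $t[h]$, or is stuck at a call whose value under $h$ is $h_i(\sigma)$, a subtree of $t[h]$. The pattern $h_i$ fits the extended list.

Each added tuple is not covered by the earlier tuples for the same word. By Lemma 1, there are at most $\sum_i(|I_i|+1)\le K$ additions. □

### A.4 Proof of Lemma 3

Give all other words fixed meanings. We first treat the type $(o\to o)\to o$.

**Masking.** Let $g:o\to o$ be a variable. For $k\ge1$, define an operation on pairs by

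$$\mu_k(u,v)=\Big(g\big(c(D^ku,\,D^kv)\big),\ \ D^k\big(c(g\,u,\,g\,v)\big)\Big).$$

Call two trees *apart* if their leaf words have the same length and are different.

Set $g=D^\ell$. Both components of $\mu_k(u,v)$ are then complete binary trees of depth $k+\ell+1$ with copies of $u$ and $v$ attached at the bottom. From left to right, these copies form the sequences

$$\big(u^{2^k}v^{2^k}\big)^{2^\ell}\qquad\text{and}\qquad\big(u^{2^\ell}v^{2^\ell}\big)^{2^k}.$$

This gives two properties.

1. If $u=v$ or $k=\ell$, the components are equal.
2. If $u,v$ are apart and $k\ne\ell$, the components are apart. Indeed, all copies contribute words of the same length, and at position $2^{\min(k,\ell)}+1$ one sequence has $u$ and the other has $v$.

**Shattering.** For $i\in[d]$, let

$$(U_i,V_i)=\mu_d\circ\cdots\circ\mu_{i+1}\circ\mu_{i-1}\circ\cdots\circ\mu_1\,(a,b).$$

Set $g=D^\ell$ with $\ell\in[d]$. If $\ell\ne i$, then by property 1 the components become equal at $\mu_\ell$ and stay equal. If $\ell=i$, then by property 2 they stay apart throughout. By Fact B, the programs $F_S=\lambda g.\,W_S$ shatter the sketches $f\,D^1,\dots,f\,D^d$. This holds both for trees and for action sequences.

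Each use of $\mu_k$ creates $O(d)$ new subtrees, and $W_S$ involves fewer than $d^2$ uses. So the denotations have DAG size $O(d^3)$. Their depth is $O(d^2)$, so their written size is $2^{O(d^2)}$.

**Short programs.** We now write $F_S$ with $O(d/\log d)$ nodes. Let $B=o\to o\to o$ and $P=B\to o$, and define

$$\mathsf t=\lambda xy.\,x,\qquad \mathsf f=\lambda xy.\,y,\qquad \langle u,v\rangle=\lambda\pi.\,\pi\,u\,v,\qquad e^+=\lambda x.\,D(e\,x).$$

We identify the pair $(u,v)$ with the term $\langle u,v\rangle$ of type $P$. With $g$ free, let

$$\mathsf{step}=\lambda e\,p\,\pi.\ p\Big(\lambda uv.\ \pi\ \big(g(c(e\,u,e\,v))\big)\ \big(e(c(g\,u,g\,v))\big)\Big).$$

Then $\mathsf{step}\,D^k\,\langle u,v\rangle=\mu_k(u,v)$.

Let $A=B\to(o\to o)\to P\to B\to o$. Define $H_{d+1}:A$, and $\Phi_z:A\to A$ for $z\in\{\mathsf t,\mathsf f\}$, by

$$H_{d+1}=\lambda\beta\,e\,p\,\pi.\ \beta\,(p\,\pi)\,a,$$

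$$\Phi_z=\lambda H\,\beta\,e\,p\,\pi.\ \beta\ \Big(H\,\mathsf t\,e^+(\mathsf{step}\,e\,p)\,\pi\Big)\ \Big(c\big(H\,\mathsf t\,e^+p\,z,\ \ H\,\mathsf f\,e^+(\mathsf{step}\,e\,p)\,\pi\big)\Big).$$

Let $z_i=\mathsf f$ for $i\in S$ and $z_i=\mathsf t$ otherwise, and put $H_i=\Phi_{z_i}H_{i+1}$. Downward induction on $i$ shows that, for every pair $p$,

$$H_i\,\mathsf t\,D^i\,p\,\pi=\big(\mu_d\circ\cdots\circ\mu_i(p)\big)\,\pi .$$

Let $p_i=\mu_{i-1}\circ\cdots\circ\mu_1(a,b)$. The last identity, at index $i+1$, gives

$$H_i\,\mathsf f\,D^i\,p_i\,\pi=c\big(\langle U_i,V_i\rangle\,z_i,\ \ H_{i+1}\,\mathsf f\,D^{i+1}\,p_{i+1}\,\pi\big).$$

Since $H_{d+1}\,\mathsf f\,e\,p\,\pi=a$, it follows that

$$F_S=\lambda g.\ (\Phi_{z_1}\circ\cdots\circ\Phi_{z_d})\ H_{d+1}\ \mathsf f\ D\ \langle a,b\rangle\ \mathsf t .$$

Everything here has constant size except the composition, which we shorten by the standard block method. Let $q=\lfloor\frac12\log_2d\rfloor$. Bind a variable to each composition of between 1 and $q$ factors from $\{\Phi_{\mathsf t},\Phi_{\mathsf f}\}$, defining longer compositions from shorter ones. There are at most $2\sqrt d$ bindings. Each is a redex $(\lambda X.\,\cdots)\,M$ that adds $O(1)$ nodes. The full composition is a composition of $\lceil d/q\rceil$ of these variables. The total size is $O(\sqrt d+d/q)=O(d/\log d)$.

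**Other types.** Let $f$ have type $\tau_1\to\cdots\to\tau_k\to o$, where $\tau_i=\rho_1\to\cdots\to\rho_j\to o$ and $j\ge1$. For $x:o$, write $\hat x$ for the constant function with value $x$, at whichever type is required. For $z$ of any type, let $\check z:o$ be $z$ applied to $\hat a$ in all its arguments. Applying the second operation to $\hat x$ returns $x$. Define

$$\mathsf{in}(g)=\lambda z_1\cdots z_j.\ g\,\check z_1,\qquad \mathsf{out}(w)=\lambda x.\ w\,\hat x\,\hat a\cdots\hat a .$$

Then $\mathsf{out}(\mathsf{in}(g))=\lambda x.\,g\,x$. Use the programs $\lambda w_1\cdots w_k.\,F_S(\mathsf{out}(w_i))$. Use the sketches that apply $f$ to $\mathsf{in}(D^\ell)$ in position $i$ and to $\hat a$ elsewhere. The denotations are unchanged, and the programs grow by $O(1)$ nodes. □

### A.5 Proof of Lemma 4

Call the words of arity 2 $e$ and $C$, and those of arity 0 $\alpha$ and $\beta$. Give all other words fixed meanings. Let $N=2^d$. We construct hypotheses $h^1,\dots,h^N$ and two distinct trees $u_N,v_N$. For every $S\subseteq[N]$, we then construct a sketch $t_S$ with

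$$t_S[h^j]=\begin{cases}u_N&\text{if }j\notin S,\\ v_N&\text{if }j\in S.\end{cases}\tag{1}$$

This suffices: if $S_i$ is the set of $j$ such that bit $i$ of $j-1$ is 1, then $t_{S_1},\dots,t_{S_d}$ are shattered.

**Masking.** For $k\in[N]$, let $e_k(x_1,x_2)$ be the list of length $N$ with $x_2$ in position $k$ and $x_1$ elsewhere. Define

$$\nu_k(u,v)=\big(e(u,v),\ e_k(u,v)\big).$$

When the word $e$ means $e_j$, the two components are equal exactly when $u=v$ or $j=k$.

Let $(U_i,V_i)$ be the result of applying the operations $\nu_k$ with $k\ne i$, in increasing order, to $(x_1,x_2)$. Form $W_S(x_1,x_2)$ from these pairs. If $e$ means $e_j$ and $x_1,x_2$ have distinct values, then $U_i=V_i$ exactly when $i\ne j$, so Fact B applies.

Let $A_j$ and $B_j$ be the patterns obtained from $W_\varnothing$ and $W_{[N]}$ by substituting $e_j$ for $e$. Define

$$(u_0,v_0)=(a,b),\qquad u_j=A_j(u_{j-1},v_{j-1}),\qquad v_j=B_j(u_{j-1},v_{j-1}).$$

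By Fact B and induction, $u_j\ne v_j$ for all $j$. Each stage involves fewer than $N^2$ operations $\nu_k$, each creating $O(N)$ new subtrees. So $u_N$ and $v_N$ have DAG size $O(N^4)=O(16^d)$.

Let $h^j$ assign $e_j,u_{j-1},v_{j-1}$ to $e,\alpha,\beta$. By Fact B, under $h^j$,

$$\big(W_S(\alpha,\beta),\ W_{[N]\setminus S}(\alpha,\beta)\big)=\begin{cases}(u_j,v_j)&\text{if }j\notin S,\\ (v_j,u_j)&\text{if }j\in S.\end{cases}\tag{2}$$

**Hiding the index.** The values in (2) reveal $j$. We choose the meaning of $C$ to remove this information.

Call two patterns in $x_1,x_2$ *similar* if they become equal when $x_2$ is replaced by $x_1$. The patterns $A_l$ and $B_l$ are similar, since each $\nu_k$ preserves equality of the components. Composing stages $j+1,\dots,N$ therefore gives similar patterns $P_j,Q_j$ with

$$P_j(u_j,v_j)=u_N,\qquad Q_j(u_j,v_j)=v_N .$$

For $j=N$, these are $x_1$ and $x_2$.

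Similar patterns differ only in the labels of their variable leaves. Form $C_j$ from $P_j$ by relabeling each variable leaf as follows.

| Label in $P_j$ | Label in $Q_j$ | In $C_j$ |
|---|---|---|
| $x_1$ | $x_2$ | $x_1$ |
| $x_2$ | $x_1$ | $x_2$ |
| $x_1$ | $x_1$ | the tree $u_j$ |
| $x_2$ | $x_2$ | the tree $v_j$ |

Then $C_j(u_j,v_j)=u_N$ and $C_j(v_j,u_j)=v_N$. Let $h^j$ assign $C_j$ to $C$, and set

$$t_S=C\big(W_S(\alpha,\beta),\ W_{[N]\setminus S}(\alpha,\beta)\big).$$

Now (1) follows from (2). □

### A.6 Proof of Theorem 1

**Part (a).** In a flat sketch, each call occupies a fixed position of the denotation. So a consistent hypothesis agrees with the target on every call seen, and hence on every call covered by those seen for the same word. Each mistake therefore involves an uncovered call, and Lemma 1 allows at most $K$ mistakes.

Now draw $m+1$ sketches. Call one *essential* if it has a call that is not covered by the calls to the same word in the other sketches. Choosing one such call from each essential sketch and applying Lemma 1 shows that at most $K$ sketches are essential. A consistent learner trained on the first $m$ can err on the last only if the last is essential. By symmetry, this has probability at most $K/(m+1)$.

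For the lower bound, consider a word of arity $k$. Write $x_0=a$ and $x_{k+1}=b$, and let $(U_i,V_i)=(x_i,x_{i+1})$ for $0\le i\le k$. On the tuple with $j$ copies of $a$ followed by $k-j$ copies of $b$, we have $U_i=V_i$ exactly when $i\ne j$. By Fact B, these $k+1$ calls are shattered. The meanings of different words can be chosen independently, so $K$ sketches are shattered. Fact A gives the bound, which is trivial when $K=1$.

**Part (b), Algorithm 1.** The initial total weight is at most $2^K$. At a mistake, the tables giving the right value hold at most half the weight. Every other table is deleted or replaced by tables of at most half its weight in total. So the total weight is multiplied by at most $3/4$.

One initial table is true of $h^*$. By Lemma 2, it always has a descendant that is true of $h^*$ and has been extended at most $K$ times. That descendant has weight at least $(2n)^{-K}$. After $M$ mistakes,

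$$(2n)^{-K}\le2^K(3/4)^M,$$

so $M\le K\log_{4/3}(4n)$.

To learn from $m$ random examples, run the algorithm on them and return the predictor used in a uniformly random round. Its expected error is the expected number of mistakes divided by $m$. This gives the bound on $m(\epsilon)$.

**Part (b), consistent learners.** Let $h$ be any hypothesis consistent with the sample. Start from the table with no entries that is true of $h$, and extend it as in Lemma 2 while it is stuck on some training sketch. The final table is correct on the whole sample. It agrees with $h$ wherever it is not stuck. So the error of $h$ is at most the error of the table, where being stuck counts as an error.

This table can be rebuilt from the sample and a short description. The description consists of the sets $I_i$ and a sequence of at most $K$ pairs. Each pair gives the index of an example and the index of a subtree of its denotation, in a fixed ordering of the distinct subtrees. There are at most $Z=2^K(mn+1)^K$ descriptions.

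A fixed description yields a table, if it yields one at all, that depends on at most $K$ of the examples. The other examples are independent of these. So the probability that this table has error above $\gamma$ and is correct on the whole sample is at most $e^{-\gamma(m-K)}$. A union bound and Fact C give the stated expected error.

The lower bound follows from Lemma 4 and Fact A, with $d=\frac14\log_2n-O(1)$.

**Part (c).** Denotations do not depend on type annotations. In prefix notation with de Bruijn indices, a hypothesis of size at most $s$ is a string of length at most $s$ over $s+|\Delta|+2$ symbols. So there are at most $Z=(s+|\Delta|+3)^s$ of them, and a smallest consistent hypothesis is among them. The probability that any of them is consistent and has error above $\gamma$ is at most $Ze^{-\gamma m}$. By Fact C, the expected error is $O(s\log s/m)$.

Conversely, Lemma 3 shatters $\Omega(s\log s)$ flat sketches with hypotheses of size at most $s$. It also shatters $\Omega(n^{1/3})$ flat sketches with denotations of DAG size at most $n$. Fact A gives both lower bounds.

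The final statement of the theorem follows from (a) and (c). □

### A.7 Proof of Theorem 2

**Part (a).** The shattering in Appendix A.4 was proved for action sequences as well as trees. The counting argument in Appendix A.6 is unchanged.

**Part (b).** Define covering using equality of action sequences. We use three known results on word equations with constants and one unknown. They appear as Theorem 25, Theorem 6 and Lemma 7 in the arXiv version of Nowotka and Saarela (2022), which proves the first and quotes the other two from earlier work.

1. An equation has at most three solutions or infinitely many.
2. If a nontrivial equation has infinitely many solutions, its solution set is $(pq)^*p$ for some words $p,q$ with $pq$ primitive.
3. If $pq$ is primitive, an equation with two solutions in $(pq)^+p$ is solved by every word in $(pq)^+p$.

We claim that a sequence of words, none covered by its predecessors, has length at most 6. Suppose $\sigma^1,\dots,\sigma^7$ is such a sequence. Its members are distinct. Let $E_i$ be an equation solved by $\sigma^1,\dots,\sigma^{i-1}$ but not by $\sigma^i$.

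By results 1 and 2, the solution set of $E_7$ is some $(pq)^*p$, and it contains $\sigma^1,\dots,\sigma^6$. Each of $E_5$ and $E_6$ then has at least three solutions in $(pq)^+p$. By result 3, each is solved by all of $(pq)^+p$. This forces $\sigma^5=p=\sigma^6$, a contradiction.

So Lemma 1 holds for arity 1 with the bound 6, and it holds trivially for arity 0. In a flat sketch with one call, the denotation determines the length of the call's value, and hence the value. The proof of Theorem 1(a) gives at most $6r$ mistakes.

For arbitrary sketches, Lemma 2 holds with contiguous subwords in place of subtrees and $6r$ in place of $K$. A word of length at most $N$ has at most $N^2$ nonempty contiguous subwords. Algorithm 1, changed in the same way, makes at most $6r\log_{4/3}(4N^2)$ mistakes.

**Part (c).** For type $o$, every sketch normalizes to a pattern in the one novel word. Any example in which the word occurs determines its value. So a consistent learner makes at most one mistake, and the word is few-shot learnable. Higher-order types are covered by (a). Since extra arguments can be ignored, it remains to shatter arbitrarily many sketches for $f:o\to o$.

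We track lengths as polynomials, a device also used by Cerna and Parsert (2024). Let $N=2^d$. For $j\in[N]$, let $h^j(x)=x^j\,a^{2(N-j)}$. This maps a word of length $u$ to one of length $j(u-2)+2N$.

A sketch built from $a$, $c$ and $f$ denotes a power of $a$ whose exponent is a polynomial in $j$. The set $\mathcal P$ of these polynomials contains 1. It is closed under addition and under the map

$$R\mapsto j(R-2)+2N .$$

Let $\mathcal Q=\mathcal P+\mathbb Z$, which is also closed under addition. Taking $R=1$ and $R=3$ shows that $\pm j\in\mathcal Q$.

Suppose $\pm j^l\in\mathcal Q$ for some $l\ge1$. For each sign, there is an integer $\kappa$ with $\pm j^l+\kappa\in\mathcal P$. Applying the map gives

$$\pm j^{l+1}+(\kappa-2)j+2N\in\mathcal P .$$

Adding $(2-\kappa)j\in\mathcal Q$ shows that $\pm j^{l+1}\in\mathcal Q$. By induction, $\mathcal Q=\mathbb Z[j]$.

By interpolation and clearing denominators, there are a positive integer $L$ and polynomials $Q_1,\dots,Q_d\in\mathbb Z[j]$ such that, for all $j\in[N]$, $Q_i(j)$ equals $L$ times bit $i$ of $j-1$. Choose a sketch $t_i$ whose exponent is $Q_i+\kappa_i$ for some integer $\kappa_i$. Under $h^j$, it denotes $a^{\kappa_i}$ or $a^{\kappa_i+L}$ according to that bit. So $t_1,\dots,t_d$ are shattered. Since $d$ is arbitrary, Fact A shows that the sample complexity is infinite for $\epsilon\le1/4$. □
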